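# Gaussian Reductions for Non-Gaussian Single Index Models Without Stein's Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single index models with an unknown link and i.i.d. non-Gaussian sensing entries. The density of the entries may be unknown and may have infinite Fisher information, so that score-based estimators are unavailable. For mildly spread signals, we give efficient algorithms that convert the data into a standard Gaussian problem with the same signal. The total variation error vanishes however large the dimension is. First-order links become Gaussian denoising, second-order links become the spiked covariance model, and links of any order become a Gaussian model with a Hermite link. Any method for the Gaussian problem, under any generative prior, therefore solves the non-Gaussian one.

For first-order links we also find the exact cost of the conversion. With $m$ samples and signals satisfying $m\sum_j|x_j^*|^{2D+2}\to0$, the best signal-to-noise ratio that can be guaranteed over all links is $m\mu^2/I_D$. Here $\mu$ is the average slope of the link and $I_D$ is the Fisher information restricted to polynomials of degree $D$. Our algorithm approaches this value when the density is known, and loses a factor of four when it is not.

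## Introduction

Many methods for high-dimensional inverse problems first compute a simple statistic and then clean it using a prior. Chen and Liu (2024) carry out this program for the single index model (SIM)

$$y_i=f(\mathbf a_i^T\mathbf x^*,w_i),\qquad i=1,\dots,m,\tag{1}$$

with an unknown link $f$, non-Gaussian sensing vectors $\mathbf a_i\in\mathbb R^n$, and a signal in the range of an $L$-Lipschitz generative model with $k$ inputs. Their statistics come from Stein's identities, their cleaning step is a projection, and their rate is roughly $\sqrt{k\log L/m}$.

That theory needs a known density with a sub-Gaussian score, and it needs exact projections. Neither is available in their experiments. The Gamma score has a polynomial tail, the Rayleigh score has infinite variance, and the projection is approximated by gradient descent.

These assumptions make one particular algorithm behave as it would on Gaussian data. We ask whether the problem can be made Gaussian for all algorithms at once, and how much signal is lost in doing so. There are two obstacles. Without a score, the natural statistics are biased. Also, when $n\gg m$, a sum of $m$ non-Gaussian vectors can be far from Gaussian in total variation, because its many coordinates reveal even a slight deviation. We overcome both, and determine the loss exactly for first-order links.

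### Related Work

**Non-Gaussian SIMs:** Score-based estimators were developed by Yang, Balasubramanian, and Liu (2017), and adapted to generative priors by Wei, Yang, and Wang (2019) and Chen and Liu (2024). Estimators that use $\mathbf a_i$ directly have bias bounds given by a fixed small power of $\|\mathbf x^*\|_\infty$ (Ai et al. 2014; Goldstein and Wei 2019). Our construction makes this power arbitrarily large. It uses polynomial scores and their Fisher information, which go back to Kagan (1976) and Jarrett (1984). Fitting such functions from moment equations is also standard (Chernozhukov, Newey, and Singh 2022).

**Gaussian problems:** For Gaussian sensing, Liu and Liu (2022) project a linear statistic, and Tang et al. (2025) feed it to a diffusion model as a noisy image. Liu et al. (2022) and Cocola, Hand, and Voroninski (2021) study the spiked covariance model with generative priors. Damian et al. (2024) study Gaussian SIMs with links of every order.

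**Reductions between models:** Classical Gaussian approximations of experiments rely on smoothness of the parameter (Brown and Low 1996; Nussbaum 1996). Efficient reductions are mostly used to prove hardness (Brennan and Bresler 2020). In particular, Lou, Bresler, and Pananjady (2025) change the link of a regression model while keeping its Gaussian design.

**Gaussian couplings:** Van Handel (2025) shows that every centered sub-Gaussian vector is, up to a constant factor, a conditional expectation of a Gaussian vector. Eldan, Mikulincer, and Zhai (2020) prove dimension-dependent central limit theorems by martingale embeddings. Lanconelli and Stan (2016) prove an infinite-dimensional local limit theorem for laws with a density with respect to a Gaussian measure. We embed each coordinate on its own clock, which handles non-Gaussian product laws without losing a constant factor.

### Contributions

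- We reduce first-order SIMs to Gaussian denoising (Theorem 1), and prove a converse with the same constant (Theorem 2). Any denoiser can then replace the exact projection (Corollary 1).
- We reduce second-order SIMs, which include misspecified phase retrieval, to the Gaussian spiked covariance model with a constant-factor loss (Theorem 3).
- We reduce SIMs of any fixed order to a single family of Gaussian SIMs with a polylogarithmic loss (Theorem 4).

All three reductions work without knowledge of the link, the prior or the sensing density. Proofs follow the conclusion.

## Preliminary

### Notations

We write $\mathrm{TV}$ for total variation distance, $\mathbf g$ for a standard Gaussian vector, and $\phi,\Phi$ for the standard normal density and distribution function. For a univariate function, $\|F\|_{(q)}=\max_{0\le i\le q}\sup|F^{(i)}|$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

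Let $H_d$ be the monic Hermite polynomials and $H_\alpha(\mathbf z)=\prod_jH_{\alpha_j}(z_j)$. We use three standard facts.

- The $H_\alpha$ form an orthogonal basis of Gaussian $L^2$, with squared norms $\alpha!$. The *degree-$d$ component* of a function is its part with $|\alpha|=d$.
- For a unit vector $\mathbf x$, $H_\ell(\mathbf x^T\mathbf z)=\sum_{|\alpha|=\ell}\frac{\ell!}{\alpha!}\mathbf x^\alpha H_\alpha(\mathbf z)$.
- (Mehler's formula) If $(g_j,g_j')$ are independent standard normal pairs with correlations $c_j$, then $\mathbb E[H_\alpha(\mathbf g)\mid\mathbf g']=\mathbf c^\alpha H_\alpha(\mathbf g')$.

Algorithms use exact real arithmetic and exact sampling of explicit scalar laws, including one-dimensional Brownian exit problems.

### The Assumption on the SIM

Fix an integer $D\ge1$ and put $\rho_D=(\sum_j|x_j^*|^{2D+2})^{1/2}$.

**Assumption 1.** *The data are $m$ i.i.d. samples from (1), and the following hold.*

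- *The signal is a unit vector with $m\rho_D^2\le1$.*
- *The entries of $\mathbf a$ are i.i.d. copies of a variable $a$ with density $p_0$. All moments of $a$ are finite, and $|\mathbb Ee^{i\omega a}|=O(|\omega|^{-b})$ for some $b>0$.*
- *The noise is independent of $\mathbf a$, and $f$ is measurable.*

Every density of bounded variation has the required Fourier decay. Uniform, exponential, Gamma and Rayleigh entries are all covered.

Our error bounds involve $\sqrt m\rho_D$. If $\|\mathbf x^*\|_\infty\le m^{-\gamma}$ for some $\gamma>0$, this quantity vanishes for every $D>1/(2\gamma)$. For an image with entries $O(n^{-1/2})$ and $m=o(n)$, it vanishes already for $D=1$.

Throughout, $m$ is sufficiently large. This threshold and the constants $c,C$ depend only on $p_0$, $D$ and the tuning constants. They never depend on $n$, the link, the noise or the signal.

Fix any measurable label transformation $\mathcal T:\mathbb R\to[-1,1]$, such as a rescaled truncation. Define

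$$\bar f(z)=\mathbb E\,\mathcal T(f(z,w)),\qquad \mu_\ell=\frac{d^\ell}{dt^\ell}\,\mathbb E\bar f(\mathbf a^T\mathbf x^*+t)\Big|_{t=0}.$$

Thus $\mu_1$ and $\mu_2$ are the parameters $\mu$ and $\nu$ of Chen and Liu (2024), computed for the transformed label. We say that the link has *order $\ell$* if $\mu_\ell\ne0$. The derivatives exist by the following lemma.

**Lemma 1.** *For every $q$ there are $\epsilon_0,C>0$ with the following property. If $|F|\le1$ is measurable, $\frac12\le\|\mathbf v\|^2\le1$ and $\|\mathbf v\|_\infty\le\epsilon_0$, then $t\mapsto\mathbb EF(t+\mathbf a^T\mathbf v)$ has $\|\cdot\|_{(q)}\le C$.*

### Polynomial Score Functions

Let $P_*$ be the polynomial of degree at most $D$ such that $\mathbb E[P_*(a)P(a)]=\mathbb EP'(a)$ whenever $\deg P\le D$. Set

$$I_D=\mathbb EP_*(a)^2=\mathbb EP_*'(a)=\sup_{\deg P\le D}\frac{(\mathbb EP'(a))^2}{\mathbb EP(a)^2}.$$

Each $I_D$ is finite, and $1/\mathrm{Var}(a)=I_1\le I_2\le\cdots\le I$, where $I$ is the Fisher information.

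We need bounded versions, also of higher order. For a large constant $K$ and $1\le d\le D$, let $\psi_d$ be the product of $\mathbf 1\{|a|\le K\}$ and a polynomial of degree at most $D$, chosen so that

$$\mathbb E[\psi_d(a)P(a)]=\mathbb EP^{(d)}(a)\qquad\text{whenever }\deg P\le D.\tag{2}$$

This is a positive definite linear system, and $P=1$ gives $\mathbb E\psi_d=0$. The coefficients converge as $K\to\infty$, so $\mathbb E\psi_1^2\to I_D$. We take $K$ large enough that $\sup|\psi_d|\le B/2$, where $B=K^{D+1}$.

If $p_0$ is unknown, we reserve a constant fraction of the sensing vectors as a *pilot sample*. We solve (2) under the empirical law of their entries and call the solution $\hat\psi_d$. If the system is singular or $\sup|\hat\psi_d|>B$, we use zero instead.

The solution is a locally Lipschitz function of finitely many empirical moments. By Chebyshev's inequality, these leave a fixed neighborhood of their means with probability at most $C/(mn)$. Hence

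$$\eta:=\max_d\sup|\hat\psi_d-\psi_d|\quad\text{satisfies}\quad\mathbb E\eta^2\le C/(mn).\tag{3}$$

If $p_0$ is known, we take $\hat\psi_d=\psi_d$ and $\eta=0$. Conditionally on the pilot sample, put $\tilde\psi_0=1$, $\tilde\psi_d=\hat\psi_d-\mathbb E\hat\psi_d(a)$, and $\tilde\psi_\alpha(\mathbf a)=\prod_j\tilde\psi_{\alpha_j}(a_j)$. The next lemma replaces Stein's identities.

**Lemma 2.** *Under Assumption 1, for $1\le\ell\le D$ and conditionally on the pilot sample,*

$$\sum_{|\alpha|=\ell}\Big(\mathbb E[\mathcal T(y)\tilde\psi_\alpha(\mathbf a)]-\mu_\ell(\mathbf x^*)^\alpha\Big)^2\le C(\eta+\rho_D)^2.$$

## The Algorithm and Theory for First-order Links

We use Skorokhod's embedding (Kallenberg 2002, Chapter 14). For a centered variable $X\in[-B,B]$, there are a Brownian motion $W$ and an independent random subinterval of $[-B,B]$ containing zero, whose exit time $\tau$ satisfies $W(\tau)\sim X$ and $\mathbb E\tau=\mathbb EX^2$.

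Given $X$, we can draw $(W,\tau)$ conditionally on $W(\tau)=X$. If $X$ is symmetric, this needs no knowledge of its law: run $W$ until it reaches $\pm|X|$, and reflect the path if it ends at $-X$.

The following procedure takes $m$ pairs $(\sigma_i,\mathbf X_i)\in\{\pm1\}\times\mathbb R^n$ and constants $0<V_0<V$. Put

$$\vartheta=\tfrac12(1+V_0/V),\qquad\kappa=\tfrac13\vartheta(\vartheta V-V_0),\qquad v_0=\vartheta^2Vm,\qquad t_0=\log^2m.$$

1. Set $s_j=0$ and $v_j=v_0$ for all $j$. Draw $J\sim\mathrm{Poisson}(\vartheta m)$.
2. For $i=1,\dots,\min(J,m)$, call $j$ *active* if $v_j\ge2\kappa m$. For each active $j$, independently draw $(W,\tau)$ given $W(\tau)=X_{ij}$, and update
$$s_j\leftarrow s_j+\sigma_iW(\tau\wedge t_0),\qquad v_j\leftarrow v_j-(\tau\wedge t_0).$$
3. Return $\mathbf u$ with $u_j=(s_j+\sqrt{v_j}\,g_j)/\sqrt{v_0}$.

Apart from rare truncations, this computes $\sum_i\sigma_i\mathbf X_i$ and lets each coordinate diffuse until all the Brownian clocks show the same time.

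**Lemma 3.** *Let the pairs be i.i.d. copies of $(\sigma,\mathbf X)$. Suppose that $\mathbf X$ has i.i.d. centered entries, bounded by $B$ and of variance at most $V_0$. The dependence of $\sigma$ on $\mathbf X$ is arbitrary. Then, for every $n$,*

$$\mathrm{TV}\Big(\mathbf u,\ \mathcal N\big(\sqrt{m/V}\,\mathbb E[\sigma\mathbf X],\mathbf I_n\big)\Big)\le C(B,V_0,V)\,\frac{\log^3m}{\sqrt m}.$$

When $p_0$ is known, we use $X_j=\psi_1(a_j)$ and draw $\sigma$ with conditional mean $\mathcal T(y)$. When it is unknown, we pair the non-pilot samples. From $(\mathbf a,y)$ and $(\mathbf a',y')$ we form the symmetric variables $X_j=\hat\psi_1(a_j)-\hat\psi_1(a_j')$, and draw $\sigma$ with conditional mean $(\mathcal T(y)-\mathcal T(y'))/2$.

**Theorem 1.** *Suppose that Assumption 1 holds. Fix $I_D<V_0<V$, and take $K$ large enough that $\mathbb E\psi_1^2<V_0$. In $O(mn)$ operations one can compute $\mathbf u$ with*

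$$\mathrm{TV}\big(\mathbf u,\mathcal N(\lambda\mathbf x^*,\mathbf I_n)\big)\le C\Big(\sqrt m\,\rho_D+\frac{\log^3m}{\sqrt m}+\frac1{\sqrt n}\Big).\tag{4}$$

*If $p_0$ is known, then $\lambda=\mu_1\sqrt{m/V}$ and the last term is absent. If only the tuning constants $D,K,V_0,V$ are given, then $\lambda=\frac12\mu_1\sqrt{m/V}$.*

The condition $V>I_D$ is sharp.

**Theorem 2.** *Let $p_0$ be as in Assumption 1, and fix $0<V<I_D$. There is $\delta>0$ such that, for all large $m$ and all $n\ge m^4$, no randomized map of the data has the following property:*

*For every unit signal with $m\rho_D^2\le2m^{-1/(2D+1)}$ and every $\pm1$-valued link, with $\mathcal T(y)=y$, the output is within $\delta$ in total variation of $\mathcal N(\lambda\mathbf x^*,\mathbf I_n)$ for some $\lambda\ge\mu_1\sqrt{m/V}$.*

*This holds even if the map knows $p_0$ and has unlimited computation.*

**Remark 1.** If $P_d$ are the orthonormal polynomials of $p_0$, then $I_D=\sum_{d\le D}(\mathbb EP_d')^2$. For the Gamma law with shape $\alpha$ and unit scale, the Laguerre polynomials give

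$$I_D=\sum_{d=1}^D\binom{d+\alpha-1}{d}^{-1}.$$

For the shape $\alpha=5$ used by Chen and Liu, the sequence is $1/5,\,4/15,\dots$ and tends to $I=1/3$. On flat signals, the true score therefore yields only $3/5$ of the available signal-to-noise ratio.

For the exponential law, $I_D=D$. Theorem 2 then rules out any reduction with vanishing error and $\lambda\ge c\mu_1\sqrt m$ that covers all $D$ with one constant $c>0$. So a spread condition cannot be dropped.

**Corollary 1.** *Let $\mathbf x^*$ be fixed or random. Suppose that almost surely the hypotheses of Theorem 1 hold, $\mu_1\ge\mu_0>0$, and the right side of (4) is at most $\delta$. Let $\mathcal D:\mathbb R^n\to\mathcal S^{n-1}$ be any denoiser with*

$$\mathbb P\big(\|\mathcal D(\lambda_0\mathbf x^*+\mathbf g)-\mathbf x^*\|>\varepsilon\big)\le\delta$$

*for one value $\lambda_0>0$. If $m\ge8V\lambda_0^2/\mu_0^2$, then $J_0=\lceil2\sqrt m/\delta\rceil$ calls to $\mathcal D$ produce $\hat{\mathbf x}$ with*

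$$\|\hat{\mathbf x}-\mathbf x^*\|\le\varepsilon+\sqrt{8\log(J_0/\delta)}\,/\lambda_0$$

*with probability at least $1-4\delta$. Neither $p_0$ nor $\mu_1$ needs to be known.*

**Remark 2.** For a normalized Lipschitz generative model, exact projection has $\varepsilon$ of order $\sqrt k/\lambda_0$ up to logarithms, by the usual covering argument. This recovers the rate of Chen and Liu for spread signals, now including Gamma and Rayleigh sensing. But $\mathcal D$ may equally be gradient descent in the latent space or a trained diffusion model. Its only hypothesis can be tested by adding Gaussian noise to held-out signals.

## The Algorithm and Theory for Second-order Links

Here we first make each sensing vector exactly Gaussian and isolate one Hermite degree of the label. We state this step for every order.

**Lemma 4.** *Suppose that Assumption 1 holds, $1\le\ell\le D$, and $R\ge\ell$ is an integer. Conditionally on the pilot sample, two samples can be converted in $O(n+R)$ operations into a pair $(\sigma,\mathbf z)$ with $\sigma\in\{\pm1\}$ and $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_n)$. The function $h(\mathbf z)=\mathbb E[\sigma\mid\mathbf z]$ satisfies $|h|\le\frac12$ and*

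$$h(\mathbf z)=\theta H_\ell(\mathbf z^T\mathbf x^*)+h^{\rm err}(\mathbf z)+h^{\rm high}(\mathbf z),\qquad\theta=c\,\mu_\ell R^{-\ell}.$$

*Here $h^{\rm err}$ has only a degree-$\ell$ component and $\|h^{\rm err}\|_2\le C(\eta+\rho_D)$. The function $h^{\rm high}$ has only components of degree above $R$, and $\|h^{\rm high}\|_2\le2^{-R}$. The constants $c,C>0$ do not depend on $R$.*

Use a third of the data as the pilot sample. Put $M=\lfloor m/12\rfloor$ and $N=2M$.

1. Generate $4M$ pairs by Lemma 4 with $\ell=2$ and $R=7$. Keep the vectors $\mathbf z$ whose label is $\sigma=1$.
2. Draw $T\sim\chi_N^2/8$ and $J\sim\mathrm{Poisson}(T)$. If $J\ge M$ or fewer than $M$ vectors were kept, return zero.
3. Stack the first $J$ kept vectors and $N-J$ fresh standard Gaussian vectors as rows. Multiply on the left by a uniformly random $N\times N$ orthogonal matrix, and return the rows.

**Theorem 3.** *Suppose that Assumption 1 holds with $D\ge2$ and that $\mu_2>0$. The output is within total variation distance*

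$$C\big(\sqrt m\,\rho_D+m^{-1}+n^{-1/2}\big)\tag{5}$$

*of $N$ independent samples from $\mathcal N(\mathbf 0,\mathbf I_n+\beta\,\mathbf x^*\mathbf x^{*T})$, where $\beta=c\mu_2$.*

If $\mu_2<0$, replace $\mathcal T$ by $-\mathcal T$.

**Remark 3.** Every guarantee for the spiked covariance model now transfers to phase retrieval with an unknown link and an unknown sensing density. Under their respective hypotheses, this includes the projected power method of Liu et al. (2022) and the polynomial-time method of Cocola, Hand, and Voroninski (2021) for random generative networks.

**Remark 4.** In the notation of Chen and Liu, the untruncated matrix in their power iteration has mean $\nu\mathbf x^*\mathbf x^{*T}+\mathrm{Diag}(\mathbb E[ys_0'(a_j)])$. The diagonal term is generally not a multiple of the identity, so $\mathbf x^*$ need not be an eigenvector. Our construction handles the diagonal separately through $\psi_2$.

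## The Algorithm and Theory for Higher-order Links

Take $R=\lceil2\log_2m\rceil$, and return $\lfloor m/3\rfloor$ pairs generated by Lemma 4.

**Theorem 4.** *Suppose that Assumption 1 holds and $1\le\ell\le D$. The output is within the distance (5) of i.i.d. samples from the Gaussian SIM*

$$\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_n),\qquad\sigma\in\{\pm1\},\qquad\mathbb E[\sigma\mid\mathbf z]=\mathrm{clip}_{[-1/2,1/2]}\big(\theta H_\ell(\mathbf z^T\mathbf x^*)\big),$$

*where $\theta=c\mu_\ell R^{-\ell}$.*

Thus, for every prior on spread signals, an algorithm for this family handles all links of order $\ell$ and all densities in Assumption 1. The effective sample size falls from $m\mu_\ell^2$ to order $m\mu_\ell^2/\log^{2\ell}m$.

## Conclusion

For spread signals, non-Gaussian SIMs can be converted into Gaussian problems without a score function, and polynomial Fisher information gives the exact worst-case cost at first order. We leave open the exact constant for an unknown density, the exact constants at higher orders, and dependent sensing entries.

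## Proofs

We abbreviate $\mathbf x^*$ to $\mathbf x$.

### Proof of Lemma 1

By shifting $F$, we may assume $\mathbb Ea=0$. Let $\chi$ be the characteristic function of $a$. There is $c>0$ with $|\chi(\omega)|\le(1+\omega^2)^{-c}$ for all $\omega$. This holds near zero because the variance is positive, near infinity by assumption, and in between because $|\chi|<1$.

By concavity, $\log(1+t^2v_j^2)\ge(v_j^2/\epsilon_0^2)\log(1+\epsilon_0^2t^2)$. So for $\epsilon_0\le1/2$, the product of the $|\chi(tv_j)|$ with any one factor omitted is at most $(1+\epsilon_0^2t^2)^{-c/(4\epsilon_0^2)}$. Also $|\chi'(\omega)|\le\mathrm{Var}(a)|\omega|$. The density $p$ of $\mathbf a^T\mathbf v$ therefore has Fourier transform satisfying

$$|\hat p(t)|+|\hat p'(t)|\le C(1+|t|)(1+\epsilon_0^2t^2)^{-c/(4\epsilon_0^2)}.$$

For small $\epsilon_0$, the functions $t^i\hat p$ and their derivatives are bounded in $L^2(\mathbb R)$ for $i\le q$. By Plancherel's theorem, so are the functions $(1+|z|)p^{(i)}(z)$. Cauchy–Schwarz gives $\int|p^{(i)}|\le C$, and convolving with $F$ proves the lemma. ∎

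### Proof of Lemma 2

Fix $\alpha$ with $|\alpha|=\ell$ and support $S$, and let $F_S(t)=\mathbb E\bar f(t+\sum_{j\notin S}x_ja_j)$. Since $\|\mathbf x\|_\infty\le m^{-1/(2D+2)}$, Lemma 1 gives $\|F_S\|_{(\ell(D+1))}\le C$. For $j\in S$ and $d=\alpha_j$, define

$$T_jF(t)=\mathbb E[\tilde\psi_d(a)F(t+x_ja)],\qquad U_jF(t)=x_j^d\,\mathbb EF^{(d)}(t+x_ja).$$

By independence,

$$\mathbb E[\mathcal T(y)\tilde\psi_\alpha(\mathbf a)]=\Big(\prod_{j\in S}T_j\Big)F_S(0),\qquad\mu_\ell\mathbf x^\alpha=\Big(\prod_{j\in S}U_j\Big)F_S(0).$$

We claim that

$$\begin{aligned}\|T_jF\|_{(q)}+\|U_jF\|_{(q)}&\le C|x_j|\,\|F\|_{(q+D+1)},\\ \|(T_j-U_j)F\|_{(q)}&\le C|x_j|(\eta+|x_j|^D)\,\|F\|_{(q+D+1)}.\end{aligned}$$

The operators commute with differentiation, so it suffices to take $q=0$. The bound on $U_j$ is immediate. For $T_j$, subtract $F(t)$ and use that $\tilde\psi_d$ is centered and bounded. The same argument shows that replacing $\tilde\psi_d$ by $\psi_d$ costs at most $C\eta|x_j|\|F\|_{(1)}$.

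After this replacement, expand $a\mapsto F(t+x_ja)$ about zero to degree $D$. By (2), the Taylor polynomial contributes equally to both operators. The remainder and its $d$-th derivative are each at most $|x_j|^{D+1}(1+|a|)^{D+1}\|F\|_{(D+1)}$. This proves the claim.

Replacing the $T_j$ by the $U_j$ one at a time gives

$$\big|\mathbb E[\mathcal T(y)\tilde\psi_\alpha]-\mu_\ell\mathbf x^\alpha\big|\le C\sum_{j\in S}(\eta+|x_j|^D)\prod_{i\in S}|x_i|.$$

Each $S$ supports at most $2^\ell$ multi-indices. The sum of squares is therefore at most

$$C\sum_jx_j^2(\eta+|x_j|^D)^2\prod_i(1+x_i^2)\le C(\eta+\rho_D)^2.\qquad∎$$

### Proof of Lemma 3

For one sample, draw the embedding $(W_j,\tau_j)$ in every coordinate. These embeddings are independent across $j$, because the $X_j$ are. Put $\bar\tau_j=\tau_j\wedge t_0$, $\bar X_j=W_j(\bar\tau_j)$ and $\mathbf b=\mathbb E[\sigma\bar{\mathbf X}]$.

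The exit time of $[-B,B]$ has an exponential tail. The variables $\bar X_j$ are independent and centered, and so are the variables $\bar X_j-X_j$. Bessel's inequality gives

$$\|\mathbf b\|\le\sqrt{V_0},\qquad\|\mathbf b-\mathbb E[\sigma\mathbf X]\|\le Ce^{-ct_0}.$$

It is thus enough to compare $\mathbf u$ with $\mathcal N(\sqrt{m/V}\,\mathbf b,\mathbf I_n)$. We may also assume an unlimited supply of samples, at a cost of $\mathbb P(J>m)\le e^{-cm}$.

Fix a measurable $\varphi:\mathbb R^n\to[0,1]$, and let $\Psi(\mathbf s,\mathbf v)=\mathbb E\varphi(\mathbf s+\sqrt{\mathbf v}\,\mathbf g)$, with coordinatewise products. The procedure always keeps $v_j\ge\kappa m$. Gaussian integration by parts and Bessel's inequality then give $\|\nabla_{\mathbf s}\Psi\|\le(\kappa m)^{-1/2}$.

*One update.* Let $(\mathbf s',\mathbf v')$ result from updating a fixed state $(\mathbf s,\mathbf v)$. We claim that

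$$\Big|\mathbb E\Psi(\mathbf s',\mathbf v')-\Psi(\mathbf s,\mathbf v)-\sum_{j\text{ active}}b_j\,\partial_{s_j}\Psi(\mathbf s,\mathbf v)\Big|\le\Big(\frac{t_0}{\kappa m}\Big)^{3/2}.\tag{6}$$

Let $F(\mathbf z)=\varphi(\mathbf s+\sqrt{\mathbf v}\,\mathbf z)$ and $z_j=W_j(v_j)/\sqrt{v_j}$, so that $\mathbf z$ is standard Gaussian. Let $\mathcal F$ be generated by the random intervals and by the paths of the active $W_j$ up to $\bar\tau_j$.

For either fixed sign $\epsilon$, the strong Markov property shows that the value of $\Psi$ after an update with sign $\epsilon$ equals $\mathbb E[F(\epsilon\mathbf z)\mid\mathcal F]$. Splitting $F$ into even and odd parts, and then substituting $\epsilon=\sigma$, gives

$$\Psi(\mathbf s',\mathbf v')=\mathbb E[F_{\rm even}(\mathbf z)\mid\mathcal F]+\sigma\,\mathbb E[F_{\rm odd}(\mathbf z)\mid\mathcal F].$$

The first term has mean $\Psi(\mathbf s,\mathbf v)$. The degree-one component of $F$ is $\sum_j\partial_{s_j}\Psi\cdot W_j(v_j)$. By optional stopping, it contributes exactly the sum in (6).

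The rest of $F_{\rm odd}$ has degrees at least three and norm at most one. Since $\bar\tau_j\le t_0$, its conditional expectation given $\mathcal F$ has norm no larger than its conditional expectation given the intervals and all paths up to time $t_0$. The correlation of $z_j$ with $W_j(t_0)$ is at most $\sqrt{t_0/(\kappa m)}$. Mehler's formula now proves (6).

*Inactive coordinates.* We have $v_0=\vartheta V_0m+3\kappa m$. So a coordinate becomes inactive only if its stopping times add up to more than $\vartheta V_0m+\kappa m$. Their sum is compound Poisson, with mean at most $\vartheta V_0m$ and jumps at most $t_0$. A Chernoff bound gives probability at most $e^{-cm/t_0}$. Hence, at every stage,

$$\mathbb E\sum_{j\text{ inactive}}b_j^2\le V_0e^{-cm/t_0}.\tag{7}$$

This step requires no union bound over coordinates.

*Interpolation.* Let the samples arrive at the times of a rate-one Poisson process on $[0,\vartheta m]$, and set

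$$A(t)=\mathbb E\Psi\big(\mathbf s_t+(\vartheta m-t)\mathbf b,\ \mathbf v_t\big).$$

By Dynkin's formula, (6) and (7),

$$|A'(t)|\le\Big(\frac{t_0}{\kappa m}\Big)^{3/2}+\Big(\frac{V_0e^{-cm/t_0}}{\kappa m}\Big)^{1/2}\le\frac{C\log^3m}{m^{3/2}}.$$

The endpoints are $A(\vartheta m)=\mathbb E\varphi(\sqrt{v_0}\,\mathbf u)$ and $A(0)=\mathbb E\varphi(\vartheta m\mathbf b+\sqrt{v_0}\,\mathbf g)$. Since $\vartheta m/\sqrt{v_0}=\sqrt{m/V}$, integrating proves the lemma. ∎

### Proof of Theorem 1

Condition on the pilot sample, if there is one. In both constructions, $\mathbb E[\sigma X_j]=\mathbb E[\mathcal T(y)\tilde\psi_1(a_j)]$. Lemma 2 gives $\|\mathbb E[\sigma\mathbf X]-\mu_1\mathbf x\|\le C(\eta+\rho_D)$.

For known $p_0$, apply Lemma 3 directly.

For unknown $p_0$, choose the pilot fraction $\epsilon$ so that $(1-\epsilon)V>V_0$. This leaves $m'=(1-\epsilon)m/2+O(1)$ pairs. The entries $X_j$ are bounded by $2B$. By (3), their variance is at most $2V_0$, except with probability $C/(mn)$. Apply Lemma 3 with the constants $2V_0$ and $V'=4Vm'/m$. These stay separated, and $\sqrt{m'/V'}=\frac12\sqrt{m/V}$.

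In either case, moving the Gaussian mean to $\lambda\mathbf x$ costs at most $C\sqrt m(\eta+\rho_D)$ in total variation. Averaging over the pilot sample with (3) gives (4). ∎

### Proof of Theorem 2

We use one moderately large coordinate and hide the remainder of the signal on a random support.

*Signals.* Put $x_1=m^{-1/(2D+1)}$ and $s=m^2$. For an $s$-subset $S\subset\{2,\dots,n\}$, let

$$\mathbf x_S=x_1\mathbf e_1+\sqrt{(1-x_1^2)/s}\;\mathbf 1_S.$$

These signals are allowed, since $m\rho_D^2\le m^{-1/(2D+1)}+m^{-1}$. Write $\mathbf a^T\mathbf x_S=x_1a_1+\zeta+z_0$, where $z_0$ is a constant and $\zeta$ is centered and independent of $a_1$. The law of $\zeta$ does not depend on $S$, and each of its moments is bounded uniformly in $m$.

*Link.* On polynomials of degree at most $D$, the map $Q\mapsto\mathbb EQ(\cdot+\zeta)$ is triangular, with unit diagonal and bounded entries. So there is $Q$ with

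$$\mathbb EQ(z+\zeta)=P_*(z/x_1)/\sqrt{mI_D}\qquad\text{for all }z,$$

whose coefficients are $O(x_1^{-D}m^{-1/2})=O(\sqrt{x_1})$. Let $y\in\{\pm1\}$ have conditional mean $\bar f(z)=\mathrm{clip}_{[-1,1]}Q(z-z_0)$.

By Markov's inequality with high moments, clipping occurs with probability $O(m^{-A})$ for every $A$. Define $g_S=\bar f(\mathbf a^T\mathbf x_S)$ and $\bar g=\mathbb E[g_S\mid a_1]$. Hölder's inequality gives

$$\sqrt m\,\bar g\to P_*(a_1)/\sqrt{I_D}\ \text{ in }L^4,\qquad\sqrt m\,x_1\mu_1\to\mathbb EP_*'(a)/\sqrt{I_D}=\sqrt{I_D}.\tag{8}$$

*The hidden support is uninformative.* Let $\mathbb P_0$ be the law of the data when the labels are independent fair signs. Relative to $\mathbb P_0$, the model with signal $\mathbf x_S$ has likelihood ratio $L_S=\prod_i(1+y_ig_S(\mathbf a_i))$. Put $\bar L=\prod_i(1+y_i\bar g(a_{i1}))$.

If $|S\cap S'|=r$, conditional independence and symmetry give

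$$\mathbb E[g_Sg_{S'}]=\big\|\mathbb E[g_S\mid a_1,\mathbf a_{S\cap S'}]\big\|_2^2\le\|\bar g\|_2^2+r/s.$$

The inequality is the argument of Dembo, Kagan, and Shepp (2001). Given $a_1$, take the Hoeffding decomposition of the symmetric function $g_S$. Conditioning on $r$ of its $s$ variables retains a fraction $\binom rd/\binom sd\le r/s$ of the squared norm at each level $d\ge1$.

Now draw $S,S'$ independently and uniformly. Since $\mathbb E[g_S\bar g]=\|\bar g\|_2^2$,

$$\begin{aligned}\mathbb E_0(\mathbb E_SL_S-\bar L)^2&=\mathbb E_{S,S'}(1+\mathbb E[g_Sg_{S'}])^m-(1+\|\bar g\|_2^2)^m\\&\le e^{m\|\bar g\|_2^2}\big(\mathbb Ee^{r/m}-1\big).\end{aligned}$$

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial (Hoeffding 1963, Theorem 4). Thus $\mathbb Ee^{r/m}\le\exp(2m^3/(n-1))\to1$, and the last display tends to zero.

By (8), the central limit theorem and a second-order expansion of the logarithm, $\log\bar L$ converges in law to $\mathcal N(-\frac12,1)$ under $\mathbb P_0$. The total variation distance between the mixture over $S$ and $\mathbb P_0$ is therefore

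$$\mathbb E_0(1-\bar L)_++o(1)=2\Phi(\tfrac12)-1+o(1).\tag{9}$$

*Contradiction.* Suppose the map exists, and put $\lambda_*=\sqrt{I_D/V}>1$. Under each signal $\mathbf x_S$, (8) gives $\lambda x_1\ge\lambda_*-o(1)$. So the first output coordinate exceeds $\lambda_*/2$ with probability at least $\Phi(\lambda_*/2)-\delta-o(1)$.

The law $\mathbb P_0$ is also a SIM with the allowed signal $\mathbf 1_S/\sqrt s$, whose first coordinate vanishes. Under $\mathbb P_0$, the same event has probability at most $1-\Phi(\lambda_*/2)+\delta$. This contradicts (9) whenever $\delta<\Phi(\lambda_*/2)-\Phi(1/2)$. ∎

### Proof of Corollary 1

At a cost of $\delta$, assume that $\mathbf u$ is exactly Gaussian given $\mathbf x$. With a fresh $\mathbf g$, the vectors $\mathbf u_\pm=(\mathbf u\pm\mathbf g)/\sqrt2$ are conditionally independent with law $\mathcal N(\lambda'\mathbf x,\mathbf I_n)$, where $\lambda'\ge\lambda_0$. Lemma 2 and Bessel's inequality give $\mu_1\le2\sqrt V$, so $\lambda'\le2\sqrt m$.

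Apply $\mathcal D$ to $t\mathbf u_++\sqrt{1-t^2}\,\mathbf g'$ for $t=1/J_0,2/J_0,\dots,1$. One of these values has $|t\lambda'-\lambda_0|\le\delta$. Its output $\tilde{\mathbf x}$ has error $\tilde e\le\varepsilon$ with probability at least $1-2\delta$.

Let $\hat{\mathbf x}$ be the candidate with the largest inner product with $\mathbf u_-$, and let $\hat e$ be its error. By a Gaussian union bound, with probability at least $1-\delta$,

$$\tfrac{\lambda'}2(\hat e^2-\tilde e^2)\le\langle\hat{\mathbf x}-\tilde{\mathbf x},\mathbf u_--\lambda'\mathbf x\rangle\le(\hat e+\tilde e)\sqrt{2\log(J_0/\delta)}.$$

Dividing by $\hat e+\tilde e$ completes the proof. ∎

### Proof of Lemma 4

*Making the design Gaussian.* Solve (2) for the standard normal density and divide by $d!$. This gives bounded functions $\gamma_d$ with $\int\gamma_dH_i\,\phi=\mathbf 1\{i=d\}$ for $0\le i\le D$.

Given samples $(\mathbf a,y)$ and $(\mathbf a',y')$, draw the $z_j^0$ independently from the densities

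$$\phi(z)\Big(1+\sum_{d=1}^\ell c_0^d\big(\hat\psi_d(a_j)-\hat\psi_d(a_j')\big)\gamma_d(z)\Big).$$

Here $c_0=c_0(B,D)>0$ is small enough that the second factor lies in $[0,2]$, so rejection sampling applies. The differences have mean zero whatever $p_0$ is, and they are independent across $j$. Hence $\mathbf z^0$ is exactly standard Gaussian. Integrating out $\mathbf a'$ gives

$$\mathbb E[H_\alpha(\mathbf z^0)\mid\mathbf a,y]=c_0^\ell\,\tilde\psi_\alpha(\mathbf a)\qquad\text{for }|\alpha|=\ell.$$

Draw $\sigma^0\in\{\pm1\}$ with conditional mean $\mathcal T(y)/2$, and put $h^0=\mathbb E[\sigma^0\mid\mathbf z^0]$. By Lemma 2, the degree-$\ell$ component of $h^0$ is within $C(\eta+\rho_D)$ in $L^2$ of $\frac{c_0^\ell\mu_\ell}{2\,\ell!}H_\ell(\mathbf x^T\mathbf z^0)$.

*Removing the other degrees.* We use a signed mixture of noise operators, a device familiar from proofs of Pisier's inequality (Bourgain and Milman 1987). M. Riesz's formula (Zygmund 1959, Chapter X) states that a trigonometric polynomial $Q$ of degree at most $R$ satisfies

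$$Q'(t)=\sum_{i=1}^{2R}\frac{(-1)^{i+1}}{4R\sin^2(t_i/2)}\,Q(t+t_i),\qquad t_i=\frac{(2i-1)\pi}{2R},$$

and that the absolute values of the coefficients sum to $R$.

For $\deg P\le R$, take $Q(t)=P(\frac12\sin t)$. By the chain rule, $P^{(\ell)}(0)$ is a combination of $Q'(0),\dots,Q^{(\ell)}(0)$ with coefficients depending only on $\ell$. Iterating Riesz's formula writes $P^{(\ell)}(0)$ as a weighted sum of values of $P$ on $[-\frac12,\frac12]$, with total absolute weight $O(R^\ell)$.

Add cancelling weights so that the total is exactly $C_\ell R^\ell$. Sampling a term in proportion to its absolute weight gives a random $(\epsilon,\xi)\in\{\pm1\}\times[-\frac12,\frac12]$ with

$$\mathbb E[\epsilon\xi^d]=\frac{\ell!}{C_\ell R^\ell}\,\mathbf 1\{d=\ell\}\qquad\text{for }0\le d\le R.$$

Output $\sigma=\epsilon\sigma^0$ and $\mathbf z=\xi\mathbf z^0+\sqrt{1-\xi^2}\,\mathbf g$. Then $\mathbf z$ is standard Gaussian and $|h|\le\frac12$. By Mehler's formula, the degree-$d$ component of $h$ is $\mathbb E[\epsilon\xi^d]$ times that of $h^0$. For $d>R$ this factor has absolute value at most $2^{-R}$, which proves the lemma. ∎

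### Proof of Theorem 3

Condition on the pilot sample. Since $\mathbb Eh=0$, each vector is kept with probability $1/2$, and at least $M$ are kept with probability $1-e^{-cM}$. The kept vectors are i.i.d. with density $1+h$ relative to the standard Gaussian law.

Fix a measurable set $E$ of $N\times n$ matrices. Let $\varphi(\mathbf Z)=\mathbb P(\mathbf O\mathbf Z\in E)$, where $\mathbf O$ is a uniform orthogonal matrix. Then $\varphi$ is invariant under left multiplication by orthogonal matrices.

For $0\le j\le M$, let $\mathbf Z_j$ have $j$ kept vectors as its first rows and standard Gaussian rows thereafter. Define

$$F_j(t)=\mathbb E\varphi\big(\mathbf Z_j+\sqrt{2\theta t}\,\mathbf e_N\mathbf x^T\big),\qquad t\ge0.$$

Fix $j<M$ and $t>0$. Write $\varphi$ for the random variable inside this expectation, and $\mathbf z$ for row $j+1$ of $\mathbf Z_j$. Changing the law of that row gives

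$$F_{j+1}(t)-F_j(t)=\mathbb E[\varphi\,h(\mathbf z)].$$

*The main term.* Shift row $j+1$ by $b\mathbf x$. Rotating rows $j+1$ and $N$ shows that the expectation of $\varphi$ becomes $F_j(t+b^2/(2\theta))$. Differentiating twice at $b=0$ yields

$$\theta\,\mathbb E[\varphi\,H_2(\mathbf x^T\mathbf z)]=F_j'(t).$$

*The remainder.* Put $r=h^{\rm err}+h^{\rm high}$, with degree components $r_d$. Let $\mathbf Z'$ consist of rows $j+1,\dots,N-1$. There are $q\ge M$ of them. By invariance,

$$\mathbb E[\varphi\,r(\mathbf z)]=\mathbb E\big[\varphi\;\mathbb E_{\mathbf o}\,r(\mathbf Z'^T\mathbf o)\big],$$

where $\mathbf o$ is uniform on $\mathcal S^{q-1}$. Let $\mathbf o'$ be an independent copy. Mehler's formula gives

$$\big\|\mathbb E_{\mathbf o}\,r(\mathbf Z'^T\mathbf o)\big\|_2^2=\sum_d\mathbb E\langle\mathbf o,\mathbf o'\rangle^d\,\|r_d\|_2^2\le\frac{\|h^{\rm err}\|_2^2}{M}+\frac{105}{M^4}.$$

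Here we used $\mathbb Eo_1^2=1/q$ and $\mathbb Eo_1^8\le105/q^4$. Consequently,

$$|F_{j+1}(t)-F_j(t)-F_j'(t)|\le\Delta:=\|h^{\rm err}\|_2/\sqrt M+11/M^2.$$

*Interpolation.* Condition on $T\le M/2$, which fails with probability at most $e^{-cM}$. Let $J_t$ be a rate-one Poisson process. Apply Dynkin's formula to $F_{J_t}(T-t)$, stopped when $J_t$ reaches $M$. Since $\mathbb P(J_T\ge M)\le e^{-cM}$, we obtain

$$\big|\mathbb P(\text{output}\in E)-\mathbb EF_0(T)\big|\le M\Delta/2+Ce^{-cM}.$$

A spiked covariance sample can be written as $\mathbf Z_0+\sqrt\beta\,\mathbf g\mathbf x^T$ with $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_N)$. Its law is invariant under left orthogonal multiplication. It therefore lies in $E$ with probability $\mathbb EF_0(\beta\|\mathbf g\|^2/(2\theta))$, which equals $\mathbb EF_0(T)$ for $\beta=\theta/4$. Lemma 4 and (3) now give (5). ∎

### Proof of Theorem 4

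Condition on the pilot sample, and let $h^*$ be the clipped link. Since $|h|\le\frac12$, we have $|h-h^*|\le|h^{\rm err}+h^{\rm high}|$. The vectors have the same law in both models. So the Kullback–Leibler divergence per sample is at most

$$\mathbb E\frac{(h-h^*)^2}{1-(h^*)^2}\le\tfrac43\,\|h^{\rm err}+h^{\rm high}\|_2^2.$$

By Pinsker's inequality, the total variation distance is at most $C\sqrt m(\eta+\rho_D+2^{-R})$. Averaging with (3) gives (5). ∎
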